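\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Black-box Optimizer for Sums of Sparse Non-smooth and Quadratic Terms with Nearly Linear Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a non-smooth convex function of $d$ variables to high precision takes about $d^2$ function values in general, and about $d$ if the function is separable. We show that the lower cost is attainable far beyond separability. Consider a sum of hinge, absolute-value and squared terms, each applied to an affine function of at most $k$ variables. The terms and their supports are unknown, and only their total is observed. We prove that $dk$ times a polylogarithmic number of function values suffice to minimize every such objective. The number of terms and the precision enter only through logarithms. No condition number appears, and every pair of variables may interact. For bounded $k$, the whole problem therefore costs as much as polylogarithmically many finite-difference gradients. The method takes implicit natural gradient steps in a log-concave exponential family, and each step reads a single kink of the objective.
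\end{abstract}

\section{Introduction}

A black-box optimizer sees its objective $f:\R^d\to\R$ only through the values $f(x)$ at the points it chooses. Its cost is the number of these queries. We study this cost for objectives that are non-smooth and ill-conditioned and must be minimized to high precision.

Evolution strategies handle ill-conditioning by adapting a covariance matrix~\cite{hansen,nes}. Lyu and Tsang~\cite{ingo} derive such a method, INGO, from implicit natural gradient steps in an exponential family. They report high precision on quadratic and $\ell_1$-type ellipsoid problems. Their fastest variant has a diagonal covariance, and they attribute its speed to the separability of these problems. Their full-matrix bound is $\mathcal O(d^2\log T/T)$, and it assumes two-sided bounds on the curvature estimate. This raises a question: how much coupling can a non-smooth objective have and still be solved at the cost of a separable one?

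Some restriction is necessary. A general convex function can be minimized with $\widetilde{\mathcal O}(d^2)$ values~\cite{protasov,lsv}, and recent lower bounds show that the exponent is optimal, even with exact values~\cite{kerger,zhang}.

Several lines of research exploit structure. Methods for partially separable problems~\cite{colson,porcelli} use the supports and the values of the individual terms. The closest result on the non-smooth side is by Dong et al.~\cite{dong}. It minimizes a sum of $m$ convex functions of $k$ variables each with $\widetilde{\mathcal O}(mk)$ queries, but each query returns a subgradient of one chosen term. When only the total is observed, known methods need a sparse gradient~\cite{bala} or a sparse Hessian~\cite{bandeira}, together with smoothness. One can also learn a sum of hinges term by term~\cite{milli,ckm}, but even for $k=2$ there can be of order $d^2$ terms with distinct supports. For purely quadratic objectives, learning every entry can be avoided by the preconditioners of Jambulapati et al.~\cite{jlmsst}. To our knowledge, no subquadratic high-precision bound was known for non-smooth sums of many unknown sparse terms.

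We prove a nearly linear one. Our contributions are the following.
\begin{itemize}
\item We give a framework of implicit natural gradient steps that converges linearly without smoothness or strong convexity (Theorem~\ref{thm:general}). It contracts the optimality gap and the error of a tangent plane together. The tangent plane then reduces the variance in the next epoch.
\item We construct the required estimator from function values alone. Every sum of $m$ hinges with $k$-sparse normals is minimized to precision $\epsilon$ with $\mathcal O(dk\log^4(mdL/\epsilon))$ values, where $L$ is the scale of the coefficients (Theorem~\ref{thm:pl}).
\item One more logarithmic factor allows any number of unknown sparse squared terms (Theorem~\ref{thm:main}). This covers the lasso, anisotropic total variation denoising, support vector machines, quantile regression, and $\ell_1$ penalties of linear programs, whenever the data rows are sparse.
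\end{itemize}

We use several known ideas. The update is continuous exponential weighting~\cite{hak}. Sampling the difference from a reference gradient comes from~\cite{svrg,cjst}, and locating kinks by bisection from~\cite{milli,ckm}. Blikstad et al.~\cite{blikstad} use a volume argument with sparse cuts for bipartite matching. A potential that adds the error of a tangent approximation to the objective also appears in a recent flow algorithm~\cite{flow}. Lemma~\ref{lem:precond} adapts the method of~\cite{jlmsst}. The new ingredient is the one-hinge estimator (\ref{eq:surrogate}), with the proof that its curvature pays for its variance.

\section{Notation and Symbols}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. We set $\|x\|_C=\sqrt{x^\top Cx}$, $\langle X,Y\rangle=\tr(X^\top Y)$ and $u_+=\max(u,0)$. A vector is $k$-sparse if it has at most $k$ nonzero entries. For an affine function $h(x)=\langle a,x\rangle-b$, let $\|h\|_\infty=\|a\|+|b|$. The symbol $\E_p$ averages over $x\sim p$, while $\E$ averages over the randomness of the algorithm. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

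\section{Implicit Natural Gradient with Hinge Statistics}

\subsection{Optimization with Sparse Terms}

Let $d\ge2$, and let $\K\subset\R^d$ be a known compact convex set with nonempty interior, contained in the unit ball. We minimize over $\K$ the function
\begin{equation}\label{eq:f}
f(x)=\tfrac12\|Bx\|^2+\langle c,x\rangle+c_0+\sum_{e=1}^m w_e\,h_e(x)_+,
\qquad h_e(x)=\langle a_e,x\rangle-b_e .
\end{equation}
Here $w_e\ge0$ and $\|a_e\|=1$. The vectors $a_e$ and the rows of $B$ are $k$-sparse, and $B$ may have any number of rows. Since $|u|=2u_+-u$, this class contains all objectives $\frac12\|Bx-y\|^2+\|Ax-b\|_1+\langle c,x\rangle$ in which $A$ and $B$ have $k$-sparse rows.

The algorithm may query the exact value of $f$ at any point of $\R^d$. It knows only $\K$, $k$, $m$, a bound
\[
L\ \ge\ \|B\|^2+\|c\|+\textstyle\sum_e w_e,
\]
and a target precision $\epsilon\in(0,L]$. We fix a minimizer $x^*\in\K$ and put
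\[
M=C_0\,mdL/\epsilon,\qquad \Lambda=\log M,
\]
where $m\ge1$ and $C_0$ is a sufficiently large absolute constant.

\subsection{Implicit Natural Gradient}

We keep a density $p_t$ on $\K$ from an exponential family whose sufficient statistics are the coordinates of $x$ and hinges $h(x)_+$. Given a surrogate objective $\widehat F_t$ in the span of these statistics, the update is
\begin{equation}\label{eq:update}
p_{t+1}=\argmin_p\ \beta_t\E_p\widehat F_t+\KL(p\|p_t),
\qquad\text{that is,}\qquad p_{t+1}\propto p_t\,e^{-\beta_t\widehat F_t}.
\end{equation}
This step subtracts $\beta_t$ times the coefficients of $\widehat F_t$ from the natural parameter. It is the implicit natural gradient step of~\cite{raskutti,ingo}, applied to $\E_p\widehat F_t$. Our surrogates are convex, so $p_t$ stays log-concave.

A \emph{state} is a pair $s=(\bar x,\ell)$, where $\bar x\in\K$ and $\ell\le f$ is affine. Its \emph{gap} is
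\begin{equation}\label{eq:gap}
G(s)=f(\bar x)-\ell(x^*)=\big[f(\bar x)-f(x^*)\big]+\big[f(x^*)-\ell(x^*)\big].
\end{equation}
Both brackets are nonnegative. Algorithm~\ref{alg:general} halves a bound on $\E G$ in each epoch. Every round names a candidate state, but only one candidate per epoch is actually computed.

\begin{algorithm}[t]
\caption{General Framework}\label{alg:general}
\begin{algorithmic}
\STATE {\bf Input:} state $s_0$, bound $\Delta\ge G(s_0)$, number of epochs $J$, parameters $\alpha,\kappa,\theta$.
\FOR{$j=0,\dots,J-1$}
\STATE Set $S=8\cdot2^j\,d\log(1/\theta)/\Delta$ and $t=1$. Let $p_1$ be uniform on $\K$.
\WHILE{$\sum_{i<t}\beta_i<S$}
\STATE From $(s_j,p_t)$, draw a scale $W_t>0$ and a candidate state $s'_t$.
\STATE Draw a continuous convex surrogate $\widehat F_t$.
\STATE Set $\beta_t=\min\{\alpha/(2\kappa^2W_t),\ S-\sum_{i<t}\beta_i\}$, apply (\ref{eq:update}), and increase $t$ by one.
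\ENDWHILE
\STATE Choose a round $t$ with probability $\beta_t/S$ and compute $s_{j+1}=s'_t$.
\ENDFOR
\STATE {\bf Output:} the point $\bar x$ of $s_J$.
\end{algorithmic}
\end{algorithm}

\section{Update Rule for Black-box Queries}\label{sec:rule}

In this section $B=0$. We use the parameters
\[
\theta=M^{-1},\qquad \rho=\frac1{100\sqrt\Lambda},\qquad N=\lceil10^4\Lambda\rceil,\qquad \zeta=M^{-20},
\]
and we let $\tau$ be the largest power of two that is at most $M^{-100}$.

\subsection{Stochastic Update}

The function $\ell$ of a state will be the tangent plane of $f$ at an \emph{anchor} $y_0$ with
\begin{equation}\label{eq:anchor}
\|y_0\|\le2,\qquad |h_e(y_0)|\ge\zeta\ \text{ for all }e.
\end{equation}
Since $f$ is affine within distance $\zeta$ of $y_0$, we obtain $\ell$ exactly from $d+1$ values. Replacing $h_e$ by $-h_e$ changes its hinge by an affine function. We may therefore orient the terms in each epoch so that $h_e(y_0)<0$. Then
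\[
D(x):=f(x)-\ell(x)=\sum_e w_eh_e(x)_+,
\]
and one query gives one value of $D$.

Let the current density $p$ have mean $\mu$ and covariance $\Sigma$, and let $\bar\Sigma=\Sigma+\theta^2I$. With independent standard Gaussian vectors $z_1,\dots,z_N,z'$, draw
\[
y_i=\mu+\rho\,\bar\Sigma^{1/2}z_i\quad(1\le i\le N),\qquad y'=\mu+\rho^2\theta z'.
\]
The candidate state is $s'=(\mu,\ell')$, where $\ell'$ is the tangent plane at $y'$. Put
\[
\bar D=\frac1N\sum_{i=1}^ND(y_i),\qquad W=\bar D+\E_p|\ell-f(\bar x)|+\theta L .
\]
For an affine function $h$, define
\[
\sigma(h)=\|\nabla h\|_{\bar\Sigma},\qquad r(h)=|h(\mu)|+\sigma(h),\qquad \omega(h)=\frac1N\sum_{i=1}^Nh(y_i)_+ .
\]
We abbreviate $\sigma(h_e),r(h_e),\omega(h_e)$ to $\sigma_e,r_e,\omega_e$. Note that $\bar D=\sum_ew_e\omega_e$. Ideally, we would draw $e$ with probability $w_e\omega_e/\bar D$ and use the surrogate $F[h_e]$, where
\begin{equation}\label{eq:surrogate}
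F[h]=\ell+\bar D\,\mathbf 1\{h(y')>0\}\frac{h}{\omega(h)}
+\frac18\left(\bar D\,\frac{h_+}{r(h)}+|\ell-f(\bar x)|\right).
\end{equation}
If $\bar D=0$, no index is drawn and the terms containing $h$ are omitted.

\smallskip\noindent{\bf Remark:} The first two terms of (\ref{eq:surrogate}) estimate $\ell'$ without bias. The bracket supplies curvature. Its expectation is at most $2G(s)$ at $x^*$, and of order $W$ under $p$. These two facts take the place of the curvature bounds assumed in~\cite{ingo}.

\subsection{Sampling a Hinge}

Fix a matrix $\Phi$ with $\mathcal O(k\log d)$ rows such that $\frac12\|v\|\le\|\Phi v\|\le2\|v\|$ for every $2k$-sparse $v$~\cite{rip}. Algorithm~\ref{alg:hinge} uses it to produce a close approximation $\widetilde h$ of a correctly distributed $h_e$. The surrogate passed to Algorithm~\ref{alg:general} is $\widehat F=F[\widetilde h]$.

\begin{algorithm}[t]
\caption{Hinge Sampling}\label{alg:hinge}
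\begin{algorithmic}
\STATE Choose $y=y_i$ with probability $D(y_i)/(N\bar D)$. Draw $V$ uniformly from $(0,D(y)]$.
\STATE For $u\in\tau\mathbb Z\cap[0,1]$, let $y(u)=y_0+u(y-y_0)$, and let $T_u$ be the tangent plane of $D$ at $y(u)$. Any one value or directional derivative of $T_u$ is computed by a finite difference of length $\tau^3$.
\STATE Find by bisection a grid point $u$ with $T_u(y)<V\le T_{u+\tau}(y)$.
\STATE Measure $\Phi g$, where $g=\nabla T_{u+\tau}-\nabla T_u$.
\STATE Let $\widetilde g$ minimize $\|\Phi\widetilde g-\Phi g\|$ over $k$-sparse vectors.
\STATE {\bf Output:} $\widetilde h(x)=\langle\widetilde g/\|\widetilde g\|,\ x-y(u)\rangle$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Rate}

{\bf General Stochastic Case:} Let $\K_\theta=x^*+\theta(\K-x^*)$. We impose two conditions on each round of epoch $j$. The expectation in (A) is conditional on the past and on $(W_t,s'_t)$.
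\begin{itemize}
\item[(A)] For every $x\in\K_\theta$,
\[
\E\big[\E_{p_t}\widehat F_t-\widehat F_t(x)\big]\ \ge\ G(s'_t)-\tfrac14G(s_j)+\alpha W_t-\epsilon_0 .
\]
\item[(B)] Almost surely, for $0\le\beta\le1/(\kappa W_t)$,
\[
\log\E_{p_t}\exp\big(-\beta(\widehat F_t-\E_{p_t}\widehat F_t)\big)\ \le\ \kappa^2\beta^2W_t^2 .
\]
\end{itemize}

\begin{theorem}\label{thm:general}
Let $f$ be any convex function with a minimizer $x^*$ on $\K$. Suppose that (A) and (B) hold with $0<\alpha\le1\le\kappa$, $\theta\in(0,1)$ and $0\le4\epsilon_0\le2^{-J}\Delta$. Then Algorithm~\ref{alg:general} satisfies $\E G(s_J)\le2^{-J}\Delta$. Its expected number of rounds is at most
\[
J\left(1+\frac{16\kappa^2}{\alpha^2}\,d\log\frac1\theta\right).
\]
\end{theorem}

\noindent{\bf Black-box Case:} The update of Section~\ref{sec:rule} meets these conditions with $\alpha=1/300$ and $\kappa=\mathcal O(\sqrt\Lambda)$, outside an event of negligible probability. This gives the next theorem.

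\begin{theorem}\label{thm:pl}
Let $f$ have the form (\ref{eq:f}) with $B=0$. There is a randomized algorithm that makes $\mathcal O(dk\Lambda^4)$ queries and returns $x\in\K$ such that $f(x)\le f(x^*)+\epsilon$ with probability at least $3/4$.
\end{theorem}

The squared terms can be measured separately by small second differences. We learn a preconditioner for them and apply Theorem~\ref{thm:pl} to a logarithmic number of proximal problems.

\begin{theorem}\label{thm:main}
Let $f$ be any function of the form (\ref{eq:f}). There is a randomized algorithm that makes
\[
\mathcal O\!\left(dk\log^5\frac{mdL}{\epsilon}\right)
\]
queries and returns $x\in\K$ such that $f(x)\le f(x^*)+\epsilon$ with probability at least $3/4$.
\end{theorem}

\noindent{\bf Remark:} The best output of $\mathcal O(\log(1/\delta))$ runs fails with probability at most $\delta$. The coefficients are arbitrary real numbers, and kinks may coincide or lie arbitrarily close together. Linear functions on the ball already require $\Omega(d)$ queries, so the bound is optimal up to the factor $k$ and logarithms. If $m$ and $L/\epsilon$ are polynomial in $d$, it improves polynomially on $d^2$ whenever $k\le d^{1-\Omega(1)}$.

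\section{Conclusions}

We showed that a sum of unknown $k$-sparse hinge and squared terms can be minimized to high precision with $\widetilde{\mathcal O}(dk)$ values of the sum. The bound depends on how many variables enter one term, and only logarithmically on how many terms couple the variables. The quadratic and $\ell_1$ ellipsoids of~\cite{ingo} belong to the case $k=1$.

The result concerns exact function values and a new algorithm; it is not an analysis of INGO itself. We count queries only. The method uses exact moments of log-concave densities and searches over sparse supports, and we have not analyzed its running time. We leave open whether the factor $k$ is necessary, and whether a similar bound holds for sums of arbitrary convex functions of $k$ variables.

\appendix

\section{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Fix an epoch $j$ and condition on $s_j$. Let $\nu$ be uniform on $\K_\theta$ and put $R_t=\KL(\nu\|p_t)\ge0$. Then $R_1=R:=d\log(1/\theta)$. By (\ref{eq:update}), condition (B), and $\kappa^2\beta_tW_t\le\alpha/2$,
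\[
R_{t+1}-R_t=\beta_t\E_\nu\widehat F_t+\log\E_{p_t}e^{-\beta_t\widehat F_t}
\le-\beta_t\big(\E_{p_t}\widehat F_t-\E_\nu\widehat F_t\big)+\tfrac\alpha2\beta_tW_t .
\]
The step $\beta_t$ is determined by the past and $W_t$. Let $\Gamma=G(s_j)/4+\epsilon_0$. Averaging (A) over $\nu$ shows that
\[
R_{n+1}+\sum_{t\le n}\beta_t\Big(G(s'_t)+\tfrac\alpha2W_t\Big)+\Big(S-\sum_{t\le n}\beta_t\Big)\Gamma,
\]
stopped at the end of the epoch, is a nonnegative supermartingale in $n$. By monotone convergence,
\begin{equation}\label{eq:master}
\E\sum_t\beta_t\Big(G(s'_t)+\tfrac\alpha2W_t\Big)\le R+S\Gamma .
\end{equation}

Every round but the last has $\beta_tW_t=\alpha/(2\kappa^2)$. Hence the number $n_j$ of rounds is almost surely finite, and the steps sum to $S$. Keeping either term on the left of (\ref{eq:master}) gives
\[
\E[G(s_{j+1})\mid s_j]\le\frac RS+\Gamma,\qquad
\E[n_j-1\mid s_j]\le\frac{4\kappa^2}{\alpha^2}(R+S\Gamma).
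\]

Put $\Delta_j=2^{-j}\Delta$, so that $S=8R/\Delta_j$. For $j<J$ we have $\epsilon_0\le\Delta_j/8$. If $\E G(s_j)\le\Delta_j$, then $\E\Gamma\le3\Delta_j/8$. It follows that $\E G(s_{j+1})\le\Delta_j/2$ and $\E n_j\le1+16\kappa^2R/\alpha^2$. Induction on $j$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:pl}}

Fix a log-concave density $p$ on $\K$ and a state $s=(\bar x,\ell)$ whose anchor satisfies (\ref{eq:anchor}). We use throughout that $M$ is large and that $m,d,N\le M$.

\begin{lemma}\label{lem:moments}
Let $h$ be affine with standard deviation $\varsigma$ under $p$, and let $g\ge0$ be square integrable. For an absolute constant $C_1$:
\begin{itemize}
\item[(a)] $\E_p|h-h(\mu)|\ge\varsigma/4$;
\item[(b)] $\log\E_pe^{v(h-h(\mu))}\le C_1v^2\varsigma^2$ whenever $|v|\varsigma\le1/2$;
\item[(c)] $\log\E_pe^{-v(g-\E_pg)}\le\frac12v^2\E_pg^2$ for all $v\ge0$.
\end{itemize}
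\end{lemma}

\begin{proof}
A real log-concave variable $X$ with mean zero and variance one has density at most $1$, and $\Pr(|X|>u)\le e^{1-u}$~\cite[Section 5]{lv}. The first fact gives (a). The second gives (b) by expanding the exponential. Part (c) follows from $e^{-u}\le1-u+u^2/2$ for $u\ge0$.
\end{proof}

Define the affine functions $\psi_{ee'}=h_{e'}(y_0)h_e-h_e(y_0)h_{e'}$. Call the sample $(y_1,\dots,y_N,y')$ \emph{regular} if the following hold for all $e,e'$ and $1\le i\le N$.
\begin{itemize}
\item[(R1)] $\|y_i\|,\|y'\|\le2$, \ $|h_e(y_i)-h_e(\mu)|\le\sigma_e/16$, and $|h_e(y')-h_e(\mu)|\le\rho\theta/2$.
\item[(R2)] At least $N/8$ of the points $y_i$ satisfy $h_e(y_i)-h_e(\mu)\ge\rho\sigma_e$.
\item[(R3)] $|h_e(y_i)|\ge\zeta$, \ $|h_e(y')|\ge\zeta$, and $|\psi_{ee'}(y_i)|\ge\zeta\|\psi_{ee'}\|_\infty$.
\item[(R4)] $|h_e(y_0+u(y_i-y_0))|\ge\tau^3$ for every $u\in\tau\mathbb Z\cap[0,1]$.
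\end{itemize}
In a regular sample, $y'$ again satisfies (\ref{eq:anchor}).

\begin{lemma}\label{lem:regular}
The sample is regular with probability at least $1-M^{-10}$.
\end{lemma}

\begin{proof}
The variables $(h_e(y_i)-h_e(\mu))/(\rho\sigma_e)$ and $(h_e(y')-h_e(\mu))/(\rho^2\theta)$ are standard normal. Each exceeds $1/(16\rho)$ in absolute value with probability at most $2M^{-19}$. Since $\tr\bar\Sigma\le1+d\theta^2\le2$, Gaussian concentration bounds the failure probability of each norm condition by $M^{-19}$. This covers (R1).

A standard normal variable exceeds $1$ with probability greater than $0.158$. By Hoeffding's inequality, (R2) fails for a given $e$ with probability at most $M^{-19}$.

For (R3), let $\psi$ be affine with $\|\psi\|_\infty=1$, and let $y$ be a sample point. If $\|\nabla\psi\|<1/4$, then $|\psi(y)|\ge1/4$ whenever $\|y\|\le2$. Otherwise $\psi(y)$ is Gaussian with standard deviation at least $\rho^2\theta/4$, so $\Pr(|\psi(y)|<\zeta)\le4\zeta/(\rho^2\theta)\le M^{-18}$. Apply this to the normalizations of the nonzero $\psi_{ee'}$ and of the $h_e$, noting that $\|h_e\|_\infty\ge1$.

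Condition (R4) holds at $u=0$ by (\ref{eq:anchor}). For $u\ge\tau$, the value in question is Gaussian with standard deviation at least $\tau\rho\theta$. So (R4) fails with total probability at most $Nm\tau/(\rho\theta)$. A union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:weights}
For a regular sample and every $e$:
\begin{itemize}
\item[(a)] $\omega_e\le r_e$;
\item[(b)] if $\omega_e>0$, then $r_e\le18\,\E_p(h_e)_++3\theta$;
\item[(c)] if $h_e(y')>0$, then $\omega_e\ge\rho r_e/24>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $v=h_e(\mu)$. By (R1), $\omega_e\le(v+\sigma_e/16)_+$, which proves (a).

If $\omega_e>0$, the same bound gives $v\ge-\sigma_e/16$. The standard deviation of $h_e$ under $p$ is at least $\sigma_e-\theta$. By Lemma~\ref{lem:moments}(a),
\[
\E_p(h_e)_+\ge\E_p(h_e-v)_++\min(v,0)\ge\frac{\sigma_e-\theta}8-\frac{\sigma_e}{16}.
\]
Thus $\sigma_e\le16\,\E_p(h_e)_++2\theta$. Also $v_+\le\E_p(h_e)_+$ by Jensen's inequality. Part (b) follows from $r_e\le v_++\frac{17}{16}\sigma_e$.

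If $h_e(y')>0$, then $v\ge-\rho\theta/2\ge-\rho\sigma_e/2$. Checking the cases $v\ge0$ and $v<0$ gives $v+\rho\sigma_e\ge\rho r_e/3$. By (R2), $\omega_e\ge(v+\rho\sigma_e)/8$, which proves (c).
\end{proof}

\begin{lemma}\label{lem:recovery}
For a regular sample with $\bar D>0$, Algorithm~\ref{alg:hinge} makes $\mathcal O(\Lambda+k\log d)$ queries. Its output can be coupled with an index $e$ of law $w_e\omega_e/\bar D$ so that, almost surely,
\[
\big|F[\widetilde h]-F[h_e]\big|\le W/600\quad\text{on }\K .
\]
\end{lemma}

\begin{proof}
By (R4), all finite differences are exact. Bisection takes $\log_2(1/\tau)=\mathcal O(\Lambda)$ steps. Each step, and each row of $\Phi$, costs $\mathcal O(1)$ queries.

\emph{Distribution.} If $h_e(y)<0$, then $h_e$ is negative on the whole segment from $y_0$ to $y$. Otherwise $h_e(y(u))=\lambda_e(u-u_e)$, with $u_e\in(0,1)$ and $0<\lambda_e\le\|y-y_0\|\le4$. Hence
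\[
T_u=\sum_{e:\,u_e<u}w_eh_e,
\]
and $T_u(y)$ is nondecreasing in $u$, from $0$ to $D(y)$.

Let $\mathcal I$ be the set of indices with $u_e$ in the selected cell $(u,u+\tau)$. A cell is selected with probability $\sum_{e\in\mathcal I}w_eh_e(y)/D(y)$. For the coupling, choose $e\in\mathcal I$ with probability proportional to $w_eh_e(y)$. Given $y$, this index has law $w_eh_e(y)_+/D(y)$. Averaging over $y$ gives the law $w_e\omega_e/\bar D$.

\emph{Kinks in one cell nearly coincide.} For $e'\in\mathcal I$, direct substitution gives
\[
\psi_{ee'}(y)=\lambda_e\lambda_{e'}(u_e-u_{e'}).
\]
By (R3), $\|\psi_{ee'}\|_\infty\le16\tau/\zeta$. Divide the gradient of $\psi_{ee'}$ by $h_e(y_0)$. With $\chi=h_{e'}(y_0)/h_e(y_0)>0$, we obtain $\|\chi a_e-a_{e'}\|\le16\tau/\zeta^2$. Both normals are unit vectors, so
\[
\|a_e-a_{e'}\|\le\xi_0:=32\tau/\zeta^2 .
\]
Put $w=\sum_{e'\in\mathcal I}w_{e'}>0$. Then $g=\sum_{e'\in\mathcal I}w_{e'}a_{e'}$ satisfies $\|g-wa_e\|\le w\xi_0$.

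\emph{Recovery.} The vector $wa_e$ is $k$-sparse, and $\|\Phi\|\le2\sqrt d$. By the choice of $\widetilde g$,
\[
\|\widetilde g-wa_e\|\le2\|\Phi(\widetilde g-wa_e)\|\le4\|\Phi(g-wa_e)\|\le8\sqrt d\,w\xi_0 .
\]
Therefore $\widetilde g\ne0$ and $\|\nabla\widetilde h-a_e\|\le16\sqrt d\,\xi_0$. Also $|h_e(y(u))|\le4\tau$. On the ball of radius $2$, we conclude that
\[
|\widetilde h-h_e|\le64\sqrt d\,\xi_0+4\tau\le\xi:=M^{-55}.
\]

\emph{Effect on the surrogate.} We have $|\omega(\widetilde h)-\omega_e|\le\xi$ and $|r(\widetilde h)-r_e|\le3\xi$. By (R3), $r_e\ge\omega_e\ge\zeta/N\ge M^{-21}$, and $\widetilde h(y')$ has the same sign as $h_e(y')$. Finally, $|h_e|\le3$ on $\K$, because $h_e$ vanishes in the ball of radius $2$. Each quotient in (\ref{eq:surrogate}) thus changes by $\mathcal O(\xi M^{42})=\mathcal O(M^{-13})$. Since $\bar D\le W$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:conditions}
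Given any regular sample, $\widehat F$ satisfies (A) and (B) with $\alpha=1/300$, $\epsilon_0=4\theta L$ and $\kappa=C_2/\rho$, for an absolute constant $C_2$.
\end{lemma}

\begin{proof}
Let $F=F[h_e]$, with $e$ as in Lemma~\ref{lem:recovery}. By Lemma~\ref{lem:weights}(c), every index with $h_e(y')>0$ has $\omega_e>0$. Since $\ell'=\ell+\sum_ew_e\mathbf 1\{h_e(y')>0\}h_e$, we get
\begin{equation}\label{eq:mean}
\E F=\ell'+\frac18\left(\sum_ew_e\frac{\omega_e}{r_e}(h_e)_++|\ell-f(\bar x)|\right).
\end{equation}
This identity also holds when $\bar D=0$, in which case $\widehat F=F$.

\emph{Condition (A).} By Lemma~\ref{lem:weights}(a), the sum in (\ref{eq:mean}) is at most $D$. By (\ref{eq:gap}), $D(x^*)\le G(s)$ and $|\ell(x^*)-f(\bar x)|=G(s)$. The functions $\ell,\ell',D$ are $L$-Lipschitz, and every $x\in\K_\theta$ is within $2\theta$ of $x^*$. Hence
\begin{equation}\label{eq:upper}
\E F(x)\le\ell'(x^*)+\tfrac14G(s)+\tfrac52\theta L .
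\end{equation}
In the other direction, (R1) gives
\[
f(\mu)-\ell'(\mu)\le\sum_ew_e|h_e(y')-h_e(\mu)|\le\theta L .
\]
By Lemma~\ref{lem:weights}(a) and (b),
\[
\sum_ew_e\frac{\omega_e}{r_e}\E_p(h_e)_+\ge\sum_ew_e\frac{\omega_e}{r_e}\cdot\frac{r_e-3\theta}{18}\ge\frac{\bar D}{18}-\frac{\theta L}6 .
\]
With $\E_p\ell'=\ell'(\mu)$ and the definition of $W$, these bounds yield
\begin{equation}\label{eq:lower}
\E\,\E_pF\ge f(\mu)+\tfrac1{144}W-\tfrac32\theta L .
\end{equation}
Subtract (\ref{eq:upper}) from (\ref{eq:lower}), and recall that $G(s')=f(\mu)-\ell'(x^*)$. Replacing $F$ by $\widehat F$ loses at most $W/300$. Since $\frac1{144}-\frac1{300}\ge\frac1{300}$, condition (A) follows.

\emph{Condition (B).} Up to an additive constant, $\widehat F$ is a sum of five functions: the four terms of (\ref{eq:surrogate}) at $h=h_e$, and $\widehat F-F+W$.

Two of them are affine. By Lemma~\ref{lem:moments}(a), the standard deviation of $\ell$ is at most
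\[
4\,\E_p|\ell-\ell(\mu)|\le8\,\E_p|\ell-f(\bar x)|\le8W .
\]
By Lemma~\ref{lem:weights}(c), the standard deviation of the second term is at most $24W/\rho$.

The other three are nonnegative and have second moments $\mathcal O(W^2)$. Indeed, $\E_p(h_e)_+^2\le r_e^2$, \ $\E_p(\ell-f(\bar x))^2\le65W^2$, and $0\le\widehat F-F+W\le2W$. H\"older's inequality with five equal exponents, followed by Lemma~\ref{lem:moments}(b) and (c), proves (B).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Take any $\bar x\in\K$ and the anchor $y_0=\bar x+\rho^2\theta z$, with $z$ standard Gaussian. As in Lemma~\ref{lem:regular}, it satisfies (\ref{eq:anchor}) with probability at least $1-M^{-10}$. The resulting state has gap at most $L\|\bar x-y_0\|+L\|y_0-x^*\|\le6L$.

Run Algorithm~\ref{alg:general} with $\Delta=6L$, $J=\lceil\log_2(60L/\epsilon)\rceil$, and the parameters of Lemma~\ref{lem:conditions}. Then
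\[
4\epsilon_0\le\epsilon/20\le2^{-J}\Delta\le\epsilon/10 .
\]

First consider an idealized run, in which the initial anchor is redrawn until it satisfies (\ref{eq:anchor}) and every sample is redrawn until it is regular. Theorem~\ref{thm:general} applies to this run. Its expected final gap is at most $\epsilon/10$, and its expected number of rounds is at most a known number $\bar n=\mathcal O(d\Lambda^3)$. By Markov's inequality, with probability at least $4/5$ it ends within $10\bar n$ rounds with gap at most $\epsilon$.

The actual run does not redraw. We stop it and return an arbitrary point of $\K$ if it exceeds $10\bar n$ rounds or meets an undefined operation. By Lemma~\ref{lem:regular}, the two runs can be coupled to agree for $10\bar n$ rounds, except with probability $(10\bar n+1)M^{-10}\le1/20$. The success probability is therefore at least $3/4$.

A round costs $N+\mathcal O(\Lambda+k\log d)=\mathcal O(k\Lambda)$ queries. Computing a state costs $d+2$ queries. The total is $\mathcal O(dk\Lambda^4)$.
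\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Let $Q=B^\top B$. Let $\mathcal C$ be the closed convex cone of finite sums of matrices $aa^\top$ with $a$ being $k$-sparse. It contains $Q$ and $I$.

We use the standard subspace embedding bound~\cite{rip}. Let $Z\in\R^{d\times n}$ have independent $\mathcal N(0,1/n)$ entries, and fix a subspace of dimension $j$. For an absolute constant $C_3$, with probability at least $1-e^{C_3j-n/C_3}$, all $u,v$ in the subspace satisfy
\begin{equation}\label{eq:embed}
|\langle Z^\top u,Z^\top v\rangle-\langle u,v\rangle|\le0.01\,\|u\|\|v\|.
\end{equation}

\begin{lemma}\label{lem:precond}
Let $\gamma=2^{-i}L\in(\epsilon/200,\epsilon/100]$, with $i$ an integer. From $\mathcal O(k\Lambda^4)$ products of $Q$ with vectors, one can compute a matrix $P$ such that, with probability at least $0.99$,
\begin{equation}\label{eq:precond}
\tfrac23P\preceq Q+\gamma I\preceq2P .
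\end{equation}
\end{lemma}

\begin{proof}
For $\gamma=L$, the matrix $P=LI$ satisfies (\ref{eq:precond}). We halve $\gamma$ in each of $\mathcal O(\Lambda)$ stages. Suppose that $P$ satisfies (\ref{eq:precond}) for $2\gamma$, and put
\[
H=P^{-1/2}(Q+\gamma I)P^{-1/2},\qquad
\mathcal X=\{X\in P^{-1/2}\mathcal CP^{-1/2}:\ X\preceq2I\}.
\]
Then $\frac13I\preceq H\preceq2I$ and $H\in\mathcal X$. It suffices to find $X$ with $\|H-X\|\le1/6$. Indeed, then $\frac12H\preceq X\preceq\frac32H$, so $P^{1/2}XP^{1/2}$ satisfies (\ref{eq:precond}) for $\gamma$.

Let $q\ge4$ be an even integer of order $\log d$ with $d^{1/q}\le2$. For symmetric $E$, write $\|E\|_q=(\tr E^q)^{1/q}$. Start from $X=0$. Given $X\in\mathcal X$, put $E=H-X$ and $\phi=\|E\|_q$. Draw a fresh $Z$ with $n=\mathcal O(k\Lambda)$ columns and compute
\[
\widehat Y=(E^{q/2}Z)(E^{q/2-1}Z)^\top .
\]
This takes $\mathcal O(nq)$ products with $Q$. Let $\widehat X$ maximize $\langle\widehat Y,\cdot\rangle$ over $\mathcal X$. Replace $X$ by $X+\beta(\widehat X-X)$, where $\beta=1/(2000q)$.

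For each support of size $k$, consider the vectors $v=P^{-1/2}a$ with $a$ supported there. The vectors $E^{q/2}v$ and $E^{q/2-1}v$ span a subspace of dimension at most $2k$. With probability at least $1-M^{-10}$, the bound (\ref{eq:embed}) holds on all $\binom dk$ of these subspaces.

Every $X'\in\mathcal X$ is a sum of matrices $vv^\top$ of this kind. Summing (\ref{eq:embed}) and using the Cauchy--Schwarz inequality gives
\[
|\langle\widehat Y-E^{q-1},X'\rangle|\le0.01\sqrt{\langle E^q,X'\rangle\langle E^{q-2},X'\rangle}\le0.04\,\phi^{q-1}.
\]
The last step uses $X'\preceq2I$ and $\tr E^{q-2}\le d^{2/q}\phi^{q-2}$. Comparing $\widehat X$ with $H\in\mathcal X$, we obtain
\[
\langle E^{q-1},\widehat X-X\rangle\ge\phi^q-0.08\,\phi^{q-1}.
\]

The gradient of $\|E\|_q^2$ is $2\phi^{2-q}E^{q-1}$. Its second derivative in a symmetric direction $A$ is at most
\[
2\phi^{2-q}\sum_{j=0}^{q-2}\tr(E^jAE^{q-2-j}A)\le2(q-1)\|A\|_q^2,
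\]
by H\"older's inequality for Schatten norms. Since $\|\widehat X-X\|_q\le4$, the new value $\phi_{\rm new}$ satisfies
\[
\phi_{\rm new}^2\le\phi^2-2\beta(\phi^2-0.08\,\phi)+16q\beta^2\le(1-\beta)\phi^2+0.0144\,\beta .
\]
Initially $\phi^2\le16$, so $\phi^2\le1/36$ after $\mathcal O(q)$ steps. A stage thus uses $\mathcal O(nq^2)=\mathcal O(k\Lambda^3)$ products. A union bound over all steps and stages completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Separating the two parts.} Draw $y\sim\mathcal N(0,I)$. With probability at least $0.99$, $|h_e(y)|\ge1/(100m)$ for all $e$. On this event, whenever $\lambda>0$ and $\lambda\|v\|\le1/(100m)$,
\[
v^\top Qv=\lambda^{-2}\big(f(y+\lambda v)-2f(y)+f(y-\lambda v)\big).
\]
Hence a value of the piecewise linear function $f_1(x)=f(x)-\frac12x^\top Qx$ costs $\mathcal O(1)$ queries. By polarization, a product $Qv$ costs $\mathcal O(d)$ queries. Lemma~\ref{lem:precond} therefore costs $\mathcal O(dk\Lambda^4)$ queries. We condition on its success as well, so that
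\[
0\preceq2P-Q\preceq2Q+3\gamma I .
\]

\emph{Proximal problems.} Start from any $x_0\in\K$. Given $x_j$, compute $Qx_j$. This determines the convex quadratic
\[
g_j(x)=\tfrac12x_j^\top Qx_j+\langle Qx_j,x-x_j\rangle+\|x-x_j\|_P^2
=\tfrac12x^\top Qx+\tfrac12\|x-x_j\|_{2P-Q}^2 .
\]
We have $f_1+g_j\ge f$, and $0\le g_j\le11L$ on $\K$. Minimizing $f_1+g_j$ over $\K$ is equivalent to minimizing $f_1(x)+12Lu$ over the known set
\[
\{(x,u):\ x\in\K,\ g_j(x)\le12Lu\le12L\}.
\]
This set is compact and convex, has nonempty interior, and lies in the ball of radius $\sqrt2$. After rescaling, Theorem~\ref{thm:pl} applies with precision $\gamma$ and uses $\mathcal O(dk\Lambda^4)$ queries. Let $x_{j+1}$ be the $x$-part of its output if that improves $f$, and let $x_{j+1}=x_j$ otherwise.

\emph{Progress.} Put $v=x^*-x_j$ and $\delta_j=f(x_j)-f(x^*)$. By convexity of $f_1$,
\[
f(x_j+v/3)\le\tfrac23f(x_j)+\tfrac13f(x^*)-\tfrac19\|v\|_Q^2 .
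\]
Since $\|v\|\le2$, we also have $\frac12\|v/3\|_{2P-Q}^2\le\frac19\|v\|_Q^2+\gamma$. Adding the two bounds gives
\[
\min_\K\,(f_1+g_j)\le f(x^*)+\tfrac23\delta_j+\gamma .
\]
Thus $\delta_{j+1}\le\frac23\delta_j+2\gamma$ with probability at least $3/4$, while $\delta_{j+1}\le\delta_j$ always. It follows that
\[
\E\delta_{j+1}\le\tfrac34\E\delta_j+2\gamma .
\]

Since $\delta_0\le2L$ and $8\gamma\le0.08\,\epsilon$, we reach $\E\delta_j\le\epsilon/10$ after $\mathcal O(\Lambda)$ steps. By Markov's inequality, the total failure probability is at most $0.1+0.01+0.01<1/4$. The total number of queries is $\mathcal O(dk\Lambda^5)$.
\end{proof}

\end{document}
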